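# How Deep Is the Log-Gaussian Regime? ResNets with Arbitrary Branch Scalings at Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Nica and Roy showed, assuming a conjecture on hypoactivation, that a random ReLU ResNet has log-Gaussian output when its depth $d$ is proportional to its width $n$ and its residual branches do not shrink. We prove an unconditional, non-asymptotic theorem whose constants do not depend on the depth or on the layerwise coefficients. The error is governed by an effective depth $T$. The log-norm of the last hidden layer is Gaussian up to a total variation error $O(1/\sqrt{nT}+Te^{-\kappa n})$, and the approximation has small relative error far into the tails. The rate $1/\sqrt{nT}$ is best possible for this class of networks. For fixed coefficients we also locate the end of the log-Gaussian regime: it lasts while $d=o(2^n/n^3)$ and is over once $d\ge(2+\delta)^n$. Finally, all schedules with vanishing branches and $T/n\to\tau$ share the limit $\mathcal N(-5\tau,(12+4\ln2)\tau)$.

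## 1 Introduction

A wide random network of fixed depth is close to a Gaussian process, and sharp rates are available for this approximation [2]. Depth changes the picture, because small fluctuations of the norm are multiplied from layer to layer. For fully connected ReLU networks with $d\asymp n$, Hanin and Nica [3] proved that the accumulated factor is log-Gaussian. Their Kolmogorov bound, valid for general weights, is $O(n^{-1/5})$. At fixed width, Kogler, Schwarz and Kittle [4] proved a central limit theorem in depth for leaky ReLU networks without skip connections.

The closest work to ours is that of Li, Nica and Roy [1] on ResNets. They observed that skip connections correlate the layers and cause **hypoactivation**, a small bias of the pre-activations towards negative values. Their log-Gaussian limit theorem assumes a conjecture bounding these effects. It also requires $d/n$ to converge and the branch coefficients to stay away from zero, and it gives no rate for the distribution.

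Shrinking branches have mostly been studied at the opposite extreme. With branches of size $d^{-1/2}$, Hayou [5] obtained a diffusion at fixed width, and Hayou and Yang [6] showed that the width and depth limits commute and are Gaussian. The sum of the squared branch coefficients controls the growth of the infinite-width kernel [7]. That small branches postpone finite-width effects also appears in the perturbative treatment of [8].

We give one estimate covering all these branch scalings, and we determine how deep a ResNet can be while remaining log-Gaussian. Our contributions are the following.

- We prove a **total variation bound that is uniform over depths and coefficient schedules**, together with Cramér-type tail estimates. No conjecture is used. In the setting of [1] the error is $O(1/n)$.
- We show that this uniform **rate is optimal**.
- We prove that, for fixed coefficients, the log-Gaussian law **breaks down at depth $2^{n+o(n)}$**.
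- We identify a **universal limit for vanishing branches**.

## 2 Main Results

Fix an input $x\in\mathbb R^{n_{\rm in}}\setminus\{0\}$ and coefficients $\alpha_\ell\ge0$, $\lambda_\ell>0$. With $\varphi_+$ the ReLU and all weights iid $\mathcal N(0,1)$, the network is

$$z^0=\frac{W^0x}{\sqrt{n_{\rm in}}},\qquad z^\ell=\alpha_\ell z^{\ell-1}+\lambda_\ell\sqrt{\frac2n}\,W^\ell\varphi_+(z^{\ell-1})\quad(1\le\ell\le d),\qquad z^{\rm out}=\frac{W^{\rm out}z^d}{\sqrt n}.$$

| Notation | Description |
|---|---|
| $c_\ell=\lambda_\ell^2/(\alpha_\ell^2+\lambda_\ell^2)$ | Share of the residual branch |
| $a_\ell=\sqrt{1-c_\ell}$ | Normalized skip coefficient |
| $\rho_{k\ell}=a_k\cdots a_{\ell-1}$ | Interlayer correlation, $k<\ell$ |
| $T_\ell=1+c_1+\dots+c_\ell$, $\ T=T_d$ | **Effective depth** |

As in [1], the output is a random scalar times an independent standard Gaussian vector $\vec Z$:

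$$z^{\rm out}\overset d=\frac{|x|}{\sqrt{n_{\rm in}}}\prod_{\ell=1}^d(\alpha_\ell^2+\lambda_\ell^2)^{1/2}\,e^{G/2}\vec Z,\qquad e^G:=\frac{n_{\rm in}|z^d|^2}{n|x|^2\prod_\ell(\alpha_\ell^2+\lambda_\ell^2)}.$$

Every total variation bound for $G\in[-\infty,\infty)$ therefore passes to the output.

Let $\psi(t)=t|t|$. For standard Gaussians $\zeta,\zeta'$ with correlation $\rho$, the formulas of Cho and Saul [9] give

$$K(\rho):=\mathbf E\,\psi(\zeta)\psi(\zeta')=\frac2\pi\Big(3\rho\sqrt{1-\rho^2}+(1+2\rho^2)\arcsin\rho\Big).$$

Put $\beta=\frac1n\big(2+\sum_\ell(4c_\ell+c_\ell^2)\big)$ and

$$\mu_0=-\frac\beta2-\frac1{2n}\sum_{1\le k<\ell\le d}c_kc_\ell\,\rho_{k\ell}K'(\rho_{k\ell}),\qquad \sigma_0^2=\beta+\frac2n\sum_{1\le k<\ell\le d}c_kc_\ell K(\rho_{k\ell}).\tag{1}$$

Since $c_\ell\le2(1-a_\ell)$, telescoping gives $\sum_{\ell>k}c_\ell\rho_{k\ell}\le2$. Together with $0\le K(\rho)\le3\rho$, this shows $2T/n\le\sigma_0^2\le17T/n$.

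**Theorem 1.** *There are absolute constants $C,\kappa>0$ with the following property. For every width, depth and choice of coefficients, there are $\mu$ and $\sigma>0$ with $|\mu-\mu_0|+|\sigma^2-\sigma_0^2|\le CT/n^2$ such that*

$$d_{\rm TV}\big(G,\mathcal N(\mu,\sigma^2)\big)\le\frac C{\sqrt{nT}}+CTe^{-\kappa n}.\tag{2}$$

*For $0\le y\le\kappa\sqrt T$, with $\Phi$ the standard normal distribution function and absolute implied constants,*

$$\mathbf P\big(\pm(G-\mu)>\sigma y\big)=(1-\Phi(y))\exp\Big(O\Big(\frac{1+y^3}{\sqrt{nT}}\Big)\Big)+O(Te^{-\kappa n}).\tag{3}$$

*With the explicit parameters (1),*

$$d_{\rm TV}\big(G,\mathcal N(\mu_0,\sigma_0^2)\big)\le\frac C{\sqrt{nT}}+C\sqrt{\frac T{n^3}}.\tag{4}$$

Theorem 1 reaches exponential depths. For fixed coefficients we find the exact base of the exponential.

**Theorem 2.** *Fix $\alpha_\ell=\alpha>0$ and $\lambda_\ell=\lambda>0$, and let $n\to\infty$.*

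1. *If $d=o(2^n/n^3)$, then $d_{\rm TV}(G,\mathcal N(\mu,\sigma_0^2))\to0$ for some $\mu=\mu_0+O(d/n^2)$.*
2. *If $d\ge(2+\delta)^n$ for a fixed $\delta>0$, then $G/d\to\ln\frac{\alpha^2}{\alpha^2+\lambda^2}<0$ in probability. In particular, $d_{\rm TV}(G,\mathcal N(\mu,\sigma_0^2))\to1$ for every $\mu=\mu_0+O(d/n^2)$.*

In the second regime the norm grows at the rate of the skip connections alone. Without skip connections, collapse is elementary, because each layer is entirely inactive with probability $2^{-n}$ (see [10]). With them, the layers are dependent, and the branches can fade without vanishing exactly.

**Proposition 3.** *Suppose all $\alpha_\ell=0$, $n\ge C$ and $d\le e^{\kappa n}$, for suitable absolute constants. Then $G$ is at total variation distance at least $\kappa/\sqrt{nT}$ from every Gaussian law, and at least $\kappa\min(1,\sqrt{T/n^3})$ from $\mathcal N(\mu_0,\sigma_0^2)$.*

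Thus the polynomial terms in (2) and (4) are optimal as uniform bounds. We do not claim a matching lower bound for each individual schedule.

## 3 Consequences of Theorem 1 and Comparison to Earlier Limits

### 3.1 Proportional Depth and Width

For fixed $\alpha,\lambda>0$ and $d\asymp n$, the error in (4) is $O(1/n)$. By (3), the probabilities of exploding and vanishing norms are asymptotically those of the log-Gaussian law for $y=o(n^{1/3})$.

Lemmas 5 and 10 below show that $\mathbf EG$ and $\mathbf{Var}\,G$ differ from $\mu$ and $\sigma^2$ by $O(d^3e^{-\kappa n})$. So (1) gives both up to $O(d/n^2)$. The variance agrees with [1], and the mean corresponds to the hypoactivation constant $-\frac c4\sum_{k\ge1}a^kK'(a^k)$. At $\alpha=\lambda$ this is about $-0.859$, against the Monte Carlo estimate $-0.876$ in [1].

### 3.2 Vanishing Branches

**Corollary 4.** *If $n\to\infty$, $\max_\ell c_\ell\to0$ and $T/n\to\tau\in(0,\infty)$, then $G\to\mathcal N(-5\tau,(12+4\ln2)\tau)$ in total variation.*

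*Proof.* We have $c_\ell\rho_{k\ell}=(1+a_\ell)(\rho_{k\ell}-\rho_{k,\ell+1})$. For continuous $f$, the Riemann sums $\sum_{\ell>k}c_\ell\rho_{k\ell}f(\rho_{k\ell})$ are therefore bounded, and they tend to $2\int_0^1f$ uniformly over $T-T_k\ge\sqrt T$. Insert $\int_0^1K'=3$ and $\int_0^1K(\rho)\rho^{-1}d\rho=2+\ln2$ in (1), and use (4). ∎

For example, take $\alpha_\ell=1$ and $\lambda_\ell=d^{-\gamma}$ with $0<\gamma<1/2$. The normalized output has the Gaussian infinite-width limit when $d^{1-2\gamma}=o(n)$. It is log-Gaussian when $d^{1-2\gamma}\asymp n$.

## 4 Proof Ideas for Theorems 1 & 2

The direction of $z^\ell$ is a Markov chain on the sphere whose step size depends on its position. We clip the step size near its typical value and study $\mathbf Ee^{sG}$ by the Nagaev–Guivarc'h transfer operator method, with an invariant complex cone in the spirit of [11]. Results for inhomogeneous chains such as [12] assume uniform ellipticity, which degenerates here as $n\to\infty$ or $c_\ell\to0$. We replace it by a dimension-free energy estimate: the perturbation caused by the varying step size is bounded by a small fraction of the energy that the same layer dissipates (Lemmas 7 and 8).

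Correctors solving a Poisson equation then give approximate eigenfunctions. A parity argument identifies the mean and variance. A second order Poincaré argument, as in Chatterjee [13], shows that $\ln\mathbf Ee^{sG}$ is nearly quadratic on a disc of radius of order $\sqrt n$. Radial smoothing handles the remaining frequencies, and Cramér's tilting gives the tails.

For Theorem 2, we view the network as Brownian motion observed along a random clock. Reaching the negative orthant takes time about $2^n$, and Bernstein's blocking method applies until then. For collapse, we construct trajectories of probability $2^{-n-o(n)}$ on which the clock stays bounded forever.

## A Proof of Theorem 1 and Proposition 3

The constants $C,\kappa>0$ may change from line to line. We assume $n\ge n_0$, since otherwise Theorem 1 is trivial. A small absolute constant $\epsilon$ is fixed in Lemma 9. Until then, only $n_0$ may depend on it.

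### A.1 The Clipped Network and the Sphere

Let $R(y)=|y|^2/n$ and $\mathbb S=\{R=1\}$. For a scalar function $w$, write $[w](y)=\frac1n\sum_iw(y_i)$. On $\mathbb S$ we have $\frac2n|\varphi_+(\theta)|^2=1+j(\theta)$, where $j=[\psi]$ is odd and $|\nabla j|\le2/\sqrt n$. By homogeneity and Gaussian invariance, we may take $G=\ln R(z^d)$, where now

$$z^0=\zeta^0,\qquad z^\ell=a_\ell z^{\ell-1}+\sqrt{c_\ell\big(1+j(\theta^{\ell-1})\big)R(z^{\ell-1})}\;\zeta^\ell,\qquad\theta^\ell=\frac{z^\ell}{\sqrt{R(z^\ell)}},\tag{5}$$

and the $\zeta^\ell$ are independent standard Gaussian vectors.

Choose a smooth odd $\chi$ with $|\chi|\le\epsilon$, $0\le\chi'\le1$, and $\chi(t)=t$ for $|t|\le\epsilon/2$. The **clipped network** is (5) with $j$ replaced by $J=\chi(j)$. For this network put $\bar G_\ell=\ln R(z^\ell)$ and $\bar G=\bar G_d$. We take $\mu=\mathbf E\bar G$ and $\sigma^2=\mathbf{Var}\,\bar G$.

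Integrals on $\mathbb S$ use the uniform probability measure. We write $\|\cdot\|$ for the $L^2$ norm and $\langle g,f\rangle=\int gf$ for the bilinear pairing. Transposes of operators are starred. Let

$$N=-\Delta_{\mathbb S},\qquad H_t=e^{-tN/2},\qquad\|f\|_{(k)}=\|(1+N)^{k/2}f\|,\qquad Y=\sqrt n\,|J|.$$

The Ricci curvature of $\mathbb S$ is at least $1/2$. We use the following standard facts, in which no constant depends on $n$.

- **(S1)** The nonzero eigenvalues of $N$ are at least $1/2$. Also $|\nabla H_tf|\le H_t|\nabla f|$ and $\|H_tf\|_{2+t/2}\le\|f\|$, and $\|\nabla H_tf\|_\infty\le Ce^{-t/4}\|f\|_\infty$ for $t\ge1$ [14].
- **(S2)** $\mathrm{Ent}(f^2)\le4\|\nabla f\|^2$, and $\int e^f\le e^{\mathrm{Lip}(f)^2}$ for centred $f$ [14].
- **(S3)** $\|Yf\|\le C\|f\|_{(1)}$ and $\|Y\nabla f\|\le C\|f\|_{(2)}$. The first bound follows from (S2), which gives $\int e^{\kappa Y^2}\le2$, and the entropy inequality. The second also uses Bochner's inequality $\|\nabla^2f\|\le\|Nf\|$.
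- **(S4)** $\|N^kH_t\|_{p\to p}\le C_{k,p}t^{-k}$ for $1<p<\infty$, as for every symmetric diffusion semigroup [15, Ch. III].
- **(S5)** If $w$ is odd and $|w(x)|\le1+x^2$, then $\|[w]\|_p\le C_pn^{-1/2}$. This is Khintchine's inequality, conditionally on the $|\theta_i|$.

Polar coordinates give

$$N[w]=[xw'-w'']+\tfrac1n[x^2w''-xw'].\tag{6}$$

Hence $\|j\|_{(2)}+\|J\|_{(2)}\le Cn^{-1/2}$. For fixed $\epsilon$, (S2) shows that $J-j$ is exponentially small in $L^p$ and in $\|\cdot\|_{(2)}$.

### A.2 Estimates for One Layer

Fix a layer, write $a,c$ for its coefficients, and let $I=[c/2,3c/2]$. For $\theta\in\mathbb S$ and a standard Brownian motion $B$ in $\mathbb R^n$, set

$$y_r=a\theta+B_r,\qquad X_r=R(y_r),\qquad\bar X_r=\mathbf EX_r=a^2+r,\qquad X^*=\sup_{r\le3c/2}X_r.$$

**Lemma 5.** *If $\bar X_r>0$ and $u$ is real with $|u|\le n/5$, then $\mathbf E(X_r/\bar X_r)^u\le Ce^{Cu^2/n}$. For $r\in I$,*

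$$\|X_r-\bar X_r\|_p\le C_p\sqrt{c/n},\qquad\mathbf{Var}\,X_c=(4c-2c^2)/n,\qquad\mathbf E(X_c-1)^3=O(c/n^2).$$

*Finally, $\mathbf P(X^*>t)\le e^{-\kappa nt}$ for $t\ge4$.*

*Proof.* For $v\ge0$,

$$\mathbf Ee^{-vX_r}=(1+2vr/n)^{-n/2}\exp\Big(\frac{-va^2}{1+2vr/n}\Big)\le(1+2v\bar X_r/n)^{-n/2}.$$

So the negative moments of $X_r/\bar X_r$ are at most those of $\chi_n^2/n$. The $k$-th cumulant of $X_r$ is $(k-1)!(2/n)^{k-1}(r^k+ka^2r^{k-1})$. This gives the same comparison for positive integer moments, and it gives the central moments. The first claim follows from the moments of $\chi_n^2$. The last follows from Doob's inequality and $\mathbf Ee^{nX_{3c/2}/6}\le2^{n/2}$. ∎

Taylor expansion now gives

$$|\mathbf EX_c^s-1|\le Cc(1+|s|)^2/n\qquad(s\in\mathbb C,\ |s|\le2\sqrt n).\tag{7}$$

Define $M_{s,r}f(\theta)=\mathbf E[X_r^sf(y_r/\sqrt{X_r})]$. By the skew-product decomposition [16, §7.15], the direction of $y_r$ is a spherical Brownian motion, independent of $X$, at time $A_r=\int_0^rX_t^{-1}dt$. (If $a=0$, then $A_r=\infty$ and $H_\infty f=\int f$.) This and the heat equation give

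$$M_{s,r}=\mathbf E[X_r^sH_{A_r}],\qquad\partial_rM_{s,r}=(b_s-N/2)M_{s-1,r},\qquad b_s=s+2s(s-1)/n.\tag{8}$$

Thus $M_{s,r}$ is symmetric and acts on the $\nu$-eigenspace of $N$ by a scalar $m_{s,r}(\nu)$.

**Lemma 6.** *Let $r\in I$.*

1. *If $|s|\le\sqrt n$, then $\tilde m=\bar X_r^{-s}m_{s,r}(\nu)$ satisfies $|\tilde m|+c|\partial_r\tilde m|\le C(1+c\nu)^{-2}(e^{-\kappa c\nu}+e^{-\kappa n})$.*
2. *If $|s|\le2$ and $0\le k\le2$, then $c^k|\partial_r^km_{s,r}(\nu)|\le C(1+c\nu)^{-2}$.*
3. *If $\epsilon$ is small, $|s|\le\epsilon\sqrt n$ and $\nu>0$, then $|m_{s,c}(\nu)|^2\le1-\kappa\min(1,c(1+\nu))$.*

*Proof.* Since $A_r\ge c/(2X^*)$, splitting at $X^*=4$ gives

$$\mathbf Ee^{-A_r\nu}\le e^{-c\nu/8}+C_pe^{-\kappa n}(1+c\nu)^{-p},\qquad\mathbf Ee^{-A_r\nu}\le1-\kappa\min(1,c\nu).$$

By (8),

$$\partial_r\tilde m=\mathbf E\Big[(X_r/\bar X_r)^s\Big(\frac{b_s-\nu/2}{X_r}-\frac s{\bar X_r}\Big)e^{-A_r\nu/2}\Big].$$

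Lemma 5 gives $\|b_s/X_r-s/\bar X_r\|_4\le C$. Hölder's inequality proves part 1, and it proves part 2 after iterating (8). For part 3, use $|m_{s,c}|^2\le\mathbf EX_c^{2\operatorname{Re}s}\,\mathbf Ee^{-A_c\nu}$, together with (7) and $\nu\ge1/2$. ∎

Write $M=M_{s,c}$, and let $M',M''$ be its $r$-derivatives at $r=c$. The transfer operator of the clipped layer is

$$Pf(\theta)=(M_{s,\hat r}f)(\theta),\qquad\hat r=c(1+J(\theta)).$$

Let $\mathcal E=P-M$, and define the energy norm by $\|f\|_*^2=\langle\min(1,c(1+N))f,\bar f\rangle$. Note that $\sqrt c\,\|f\|\le\|f\|_*\le\|f\|$.

**Lemma 7.** *Let $|s|\le\epsilon\sqrt n$ and $\delta=(1+|s|)/\sqrt n$. Then $\|P1-1\|\le Cc\delta$, and*

$$|\langle g,\mathcal Ef\rangle|\le C\epsilon\|g\|_*\|f\|_*,\qquad|\langle g,\mathcal Ef\rangle|\le C\delta\sqrt c\,\|g\|_{(2)}\|f\|_*.\tag{9}$$

*If $|s|\le1$, then also*

$$|\langle1,\mathcal Ef\rangle-c\langle M'J,f\rangle|\le C\sqrt c\,n^{-1}\|f\|_*.\tag{10}$$

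*Proof.* The operators have bounded kernels, so we may assume $f$ is a polynomial. Let $\Omega=e^{2cY}$. For $r$ between $c$ and $\hat r$ we have $|\bar X_r^{s-1}|\le2\Omega$.

Suppose $|m(\nu)|\le e^{-\kappa c\nu}+e^{-\kappa n}$. Then $m(N)$ is $H_{2\kappa c}+e^{-\kappa n}$ composed with a contraction commuting with $N$. We have $\Omega\le e^{2\sqrt n}$, and (S2) bounds $\|\Omega\|_p$ for $p=O(1/c)$. Hölder's inequality and (S1) therefore give

$$\|\Omega\,m(N)f\|\le C\|f\|,\qquad\|\Omega\,\nabla m(N)f\|\le C\|\nabla f\|.\tag{11}$$

Put $f_r=M_{s-1,r}f$ and $\tilde f_r=\bar X_r^{1-s}f_r$. Let $S_0,S_1,S_2$ be the suprema over $r\in I$ of $\Omega|\tilde f_r|$, $\Omega|\nabla\tilde f_r|$ and $\Omega|N\tilde f_r|$. We combine Lemma 6(1) and (11) with

$$\sup_I|F_r|\le c^{-1}\int_I\big(|F_r|+c|\partial_rF_r|\big)\,dr.\tag{12}$$

Both $c(1+\nu)(1+c\nu)^{-4}$ and $(c\nu)^2(1+c\nu)^{-4}$ are at most $\min(1,c(1+\nu))$. Hence

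$$\|S_0\|+\|YS_0\|+\|S_1\|+\sqrt c\,\|S_2\|\le Cc^{-1/2}\|f\|_*.$$

For $YS_0$ we also applied (S3) to $\Omega\tilde f_r$ and $\Omega\,\partial_r\tilde f_r$, using $|\nabla\Omega|\le4\Omega$.

By (8), $\mathcal Ef=\int_c^{\hat r}(b_s-N/2)f_r\,dr$, so $|\mathcal Ef|\le Cc|J|(|s|S_0+S_2)$. It follows that

$$\|\mathcal Ef\|\le C\epsilon\|f\|_*,\qquad\|\mathcal E1\|\le Cc\delta.\tag{13}$$

With (7), this bounds $P1-1$. Next, integration by parts on $\mathbb S$ gives

$$\langle g,\mathcal Ef\rangle=\int_{\mathbb S}\Big\{\int_c^{\hat r}\Big(b_sgf_r-\tfrac12\nabla g\cdot\nabla f_r\Big)dr-\frac c2\,g\,\nabla J\cdot(\nabla f_r)\big|_{r=\hat r}\Big\}.\tag{14}$$

Its modulus is at most

$$C\sqrt c\,\|f\|_*\big(|s|\|Jg\|+\|J\nabla g\|+n^{-1/2}\|g\|\big).$$

By (S3), this proves the second bound in (9). Using $|J|\le\epsilon$ in the middle term, it also gives the bound $C\epsilon\sqrt c\,\|g\|_{(1)}\|f\|_*$. Apply the latter to the spectral part of $g$ with $c(1+\nu)\le1$, and apply (13) to the rest. This proves the first bound in (9).

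Finally, take $g=1$ in (14). Replacing $f_r$ by $f_c$ there produces exactly $c\langle M'J,f\rangle$. The error is at most

$$Cc^2\int|J|\,(|J|+|\nabla J|)\sup_I\big(|\partial_rf_r|+|\nabla\partial_rf_r|\big).$$

By Lemma 6(2) and (12), the supremum has norm at most $Cc^{-3/2}\|f\|_*$. This proves (10). ∎

Let $\Pi f=f-\int f$.

**Lemma 8.** *Let $\epsilon$ be small and $|s|\le\epsilon\sqrt n$. Suppose that $\int g=0$, and that $|\langle q,f\rangle|\le\eta\sqrt c\,\|f\|_*$ for all $f$. Then*

$$\|\Pi(P^*g+q)\|^2\le(1-\kappa c)\|g\|^2+Cc\eta^2.$$

*Proof.* Write $\Pi(P^*g+q)=Mg+e$ and $b=C\epsilon\|g\|_*+\eta\sqrt c$. By (9), $|\langle e,f\rangle|\le b\|f\|_*$, so $\|e\|\le b$. Lemma 6(3) gives $\|Mg\|^2\le\|g\|^2-\kappa\|g\|_*^2$ and $\|Mg\|_*\le\|g\|_*$. Thus

$$\|Mg+e\|^2\le\|g\|^2-\kappa\|g\|_*^2+2b\|g\|_*+b^2\le\|g\|^2-\tfrac\kappa2\|g\|_*^2+Cc\eta^2.$$

Now use $\|g\|_*^2\ge c\|g\|^2$. ∎

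### A.3 Distribution of the Hidden Directions

Let $P_\ell$ be the operator $P$ of layer $\ell$, and let $\mathcal Z_\ell(s)=\mathbf Ee^{s\bar G_\ell}$. Define $h_\ell=h_\ell^s$ by $\langle h_\ell,f\rangle=\mathbf E[e^{s\bar G_\ell}f(\theta^\ell)]$. Then $h_\ell=P_\ell^*h_{\ell-1}$, and $h_0$ is the nonzero constant $\mathcal Z_0=(2/n)^s\,\Gamma(n/2+s)/\Gamma(n/2)$.

**Lemma 9.** *For a sufficiently small absolute $\epsilon$ and all $|s|\le\epsilon\sqrt n$, we have $\mathcal Z_\ell\ne0$ and*

$$h_\ell=\mathcal Z_\ell(1+g_\ell),\qquad\int g_\ell=0,\qquad\|g_\ell\|\le C(1+|s|)/\sqrt n\le1.$$

*If $|s|\le1$, the even part of $g_\ell$ under $\theta\mapsto-\theta$ has norm at most $C/n$.*

*Proof.* Keep $\delta=(1+|s|)/\sqrt n\le2\epsilon$. Assume inductively that $\|g_{\ell-1}\|\le C_0\delta\le1$. Then $\pi_\ell:=\mathcal Z_\ell/\mathcal Z_{\ell-1}=\langle1+g_{\ell-1},P1\rangle$ equals $1+O(c\delta)$, and

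$$\pi_\ell g_\ell=\Pi(P^*g_{\ell-1}+\mathcal E^*1).$$

By (9) and Lemma 8,

$$\|g_\ell\|^2\le(1+Cc\epsilon)\big((1-\kappa c)C_0^2+Cc\big)\delta^2.$$

The induction closes if we choose $C_0$ large and then $\epsilon$ small.

Let $|s|\le1$. Define odd functions by $o_0=0$ and $o_\ell=Mo_{\ell-1}+cM'J$. For $\nu>0$, (8) and Lemma 6 give

$$c\,|\partial_rm_{s,r}(\nu)|_{r=c}\le C\min(1,c(1+\nu))\le C_1\big(1-|m_{s,c}(\nu)|\big).$$

By induction, $o_\ell$ is obtained from $J$ by a spectral multiplier bounded by $C_1$. So $\|o_\ell\|_{(2)}\le Cn^{-1/2}$.

The difference $e_\ell=g_\ell-o_\ell$ satisfies $\pi_\ell e_\ell=\Pi(P^*e_{\ell-1}+q)$, where

$$q=\mathcal E^*o_{\ell-1}+(\mathcal E^*1-cM'J)-(\pi_\ell-1)o_\ell.$$

By (9) and (10), Lemma 8 applies with $\eta=C/n$. The same induction gives $\|e_\ell\|\le C/n$. ∎

**Lemma 10.** *With the same noise in both networks, $\mathbf P(G\ne\bar G)\le CTe^{-\kappa n}$.*

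*Proof.* It suffices to bound the probability that $|j(\theta^\ell)|>\epsilon/2$ somewhere in the clipped network. For each $\ell$, Lemma 9 at $s=0$ and (S2) give $\mathbf P(|j(\theta^\ell)|>\epsilon/4)\le Ce^{-\kappa n}$.

Fix a small $\eta>0$. Let $\ell_0=0$, and let $\ell_{i+1}$ be the first $\ell$ with $T_\ell-T_{\ell_i}>\eta$. There are at most $T/\eta$ such checkpoints. For $\ell_i\le\ell<\ell_{i+1}$, put

$$y^\ell=\frac{z^\ell}{a_{\ell_i+1}\cdots a_\ell\sqrt{R(z^{\ell_i})}}.$$

We can realize this sequence as $\theta^{\ell_i}+B_{\tau_\ell}$, with $\tau_{\ell_i}=0$ and $\tau_\ell-\tau_{\ell-1}\le4c_\ell R(y^{\ell-1})$.

With probability at least $1-e^{-\kappa n}$, we have $\sup_{t\le16\eta}R(B_t)\le64\eta$. On this event, induction gives $R(y^\ell)\le4$, $\tau_\ell\le16\eta$ and $|y^\ell-\theta^{\ell_i}|\le8\sqrt{\eta n}$. Thus $j$ moves by at most $C\sqrt\eta\le\epsilon/4$ before the next checkpoint. A union bound completes the proof. ∎

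### A.4 Mean and Variance Calculation

Let $U_\rho w(x)=\mathbf Ew(\rho x+\sqrt{1-\rho^2}\,\zeta)$, with $\zeta\sim\mathcal N(0,1)$. Define the **correctors** by

$$w_d=0,\qquad w_{\ell-1}=c_\ell\psi+U_{a_\ell}w_\ell,\qquad V_\ell=[w_\ell].$$

Each $w_\ell$ is odd. Backward induction gives $|w_\ell''|\le2$, and the bound $|(U_\rho\psi)'(0)|\le2\rho$ gives $|w_\ell'(0)|\le4$. Consequently $|\nabla V_\ell|\le Cn^{-1/2}$. By (6) and (S5), $\|V_\ell\|_p+\|NV_\ell\|_p\le C_pn^{-1/2}$.

**Lemma 11.** *For $|s|\le2$, $2\le p\le8$ and $1\le k\le3$,*

$$\|MV_\ell-[U_aw_\ell]\|_p\le Cc\,n^{-3/2},\qquad\big\|\sup_I|\partial_r^kM_{s,r}V_\ell|\big\|_p\le Cc^{1-k}n^{-1/2}.$$

*Proof.* Write $w=w_\ell$, $y=y_c$ and $X=X_c$. The first difference is $[e]$, where

$$e(\theta_i)=\mathbf E\big[X^sw(y_i/\sqrt X)-w(y_i)\big].$$

This depends only on $\theta_i$ and is odd. Expand in $X$ about $1$, holding $y_i$ fixed. Since $\mathbf EX=1$ and the coordinates of $y$ are independent,

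$$e(\theta_i)=\tfrac1n\mathbf{Cov}\big(y_i^2,\ sw(y_i)-\tfrac12y_iw'(y_i)\big)+O\big(c(1+\theta_i^2)/n\big).$$

The Gaussian Poincaré inequality bounds the covariance by $Cc(1+\theta_i^2)$. Now apply (S5).

For the second bound, use $\partial_r^kM_{s,r}=\prod_{i<k}(b_{s-i}-N/2)\,\mathbf E[X_r^{s-k}H_{A_r}]$ for $k\le4$. Apply one factor of the product to $V_\ell$. Bound the others using (S4), $A_r\ge c/(2X^*)$ and Lemma 5. Then use (12). ∎

For functions $F_\ell$ with $F_d=1$ and scalars $\gamma_\ell$, put $D_\ell=P_\ell F_\ell-e^{\gamma_\ell}F_{\ell-1}$. Then

$$\langle h_\ell,F_\ell\rangle=e^{\gamma_\ell}\langle h_{\ell-1},F_{\ell-1}\rangle+\langle h_{\ell-1},D_\ell\rangle.\tag{15}$$

When the denominators are nonzero, this gives

$$\mathcal Z_d=\langle h_0,F_0\rangle\prod_{\ell=1}^de^{\gamma_\ell}\Big(1+\frac{\langle1+g_{\ell-1},D_\ell\rangle}{e^{\gamma_\ell}\langle1+g_{\ell-1},F_{\ell-1}\rangle}\Big).\tag{16}$$

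By Lemma 9, $\Lambda=\ln\mathcal Z_d$ is analytic on $|s|\le\epsilon\sqrt n$, with $\Lambda(0)=0$.

**Lemma 12.** $|\mu-\mu_0|+|\sigma^2-\sigma_0^2|\le CT/n^2$.

*Proof.* Let $|s|\le1$ and $F_\ell=1+sV_\ell$. Write $\equiv$ for equality up to a function $D$ with $\langle1+g_{\ell-1},D\rangle=O(c/n^2)$. By Lemma 9, we may discard:

- even centred functions of norm $O(c/n)$;
- odd functions of norm $O(cn^{-3/2})$;
- arbitrary functions of norm $O(c/n^2)$.

Expand $P1$ in $\hat r-c=cJ$, with a fourth-order remainder. By (7) and (8), $M'1=s+O(1/n)$ and $M''1=s(s-1)+O(1/n)$, and the next two derivatives are bounded on $I$. Lemma 5 gives $M1=1+s(s-1)(2c-c^2)/n+O(c/n^2)$. Since $\int j^2=3/(n+2)$, we obtain

$$P1\equiv1+csj+\frac{s(s-1)}{2n}(4c+c^2).$$

Next expand $PV_\ell$ with a third-order remainder, using Lemma 11. The term $cJM'V_\ell$ is even and $c^2J^2M''V_\ell$ is odd, so

$$PV_\ell\equiv[U_aw_\ell]+c\langle J,M'V_\ell\rangle.$$

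Let $\mathcal L=\frac12(\partial_x^2-x\partial_x)$. By (6), $-Nj/2=[\mathcal L\psi]$. Hence (8) and Lemma 11 give

$$\langle J,M'V_\ell\rangle=\big\langle[s\psi+\mathcal L\psi],[U_aw_\ell]\big\rangle+O(n^{-2}).$$

For odd $f,g$ of quadratic growth, sign symmetry and the explicit density of $\theta_1$ give

$$\langle[f],[g]\rangle=\frac1n\int f(\theta_1)g(\theta_1)=\frac1n\mathbf Ef(\zeta)g(\zeta)+O(n^{-2}).$$

Moreover, $U_aw_\ell=\sum_{k>\ell}c_kU_{\rho_{\ell k}}\psi$ and $\mathcal LU_\rho=-\frac\rho2\partial_\rho U_\rho$. Therefore $PF_\ell\equiv F_{\ell-1}+\gamma_\ell\equiv e^{\gamma_\ell}F_{\ell-1}$, where

$$\gamma_\ell=\frac{s(s-1)}{2n}(4c+c^2)+\frac cn\sum_{k>\ell}c_k\Big(s^2K(\rho_{\ell k})-\frac s2\rho_{\ell k}K'(\rho_{\ell k})\Big)=O(c/n).$$

The denominators in (16) are $1+O(1/n)$, and $\langle h_0,F_0\rangle=\exp(s(s-1)/n+O(n^{-2}))$. Thus $\Lambda(s)=\mu_0s+\sigma_0^2s^2/2+O(T/n^2)$ on the unit disc. Cauchy's estimates complete the proof. ∎

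### A.5 Higher Cumulants and High Frequencies

From now on, $s=u+it$ with $|u|\le\epsilon\sqrt n$ and $t\in\mathbb R$. Put $\xi=1+|s|/\sqrt n$ and $\omega(t)=\min(t^2/n,|t|)$.

**Lemma 13.** *For $r\in I$, the kernel $k_s$ of $M_{s,r}$ satisfies $|k_s|\le e^{-\kappa c\,\omega(t)}k_u$. Consequently $|h_\ell^s|\le e^{-\kappa T_\ell\,\omega(t)}h_\ell^u$.*

*Proof.* Up to a positive factor independent of $s$, polar coordinates give

$$k_s(\theta,\theta')=\mathcal I(p+2it,L),\qquad\mathcal I(p,L)=\int_0^\infty\varrho^{p-1}e^{-L\varrho^2/2+b\varrho}\,d\varrho,$$

with $p=n+2u$, $L=n/r$ and $|b|\le L$. Rotate the contour through the angle $\eta\operatorname{sgn}t$, where $0\le\eta\le1/2$, and rescale by $\cos\eta$. This gives

$$|\mathcal I(p+2it,L)|\le e^{-2|t|\eta}(\cos\eta)^{-p}\,\mathcal I\big(p,L(1-\tan^2\eta)\big).$$

For $L'\in[L/2,L]$, normalize the integrand of $\mathcal I(p,L')$ to a probability density. Integration by parts gives $L'\,\mathbf E\varrho^2=p+b\,\mathbf E\varrho$. Since $p\le3L$, we get $-\partial_{L'}\ln\mathcal I=\frac12\mathbf E\varrho^2\le C$. Hence

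$$|k_s|/k_u\le\exp(-2|t|\eta+Cn\eta^2/c).$$

Choose $\eta=\min(1/2,c|t|/(Cn))$. The input layer is the case $a=0$, $c=r=1$. Iterating over the layers proves the second claim. ∎

**Lemma 14.** *There are real numbers $v_\ell\asymp c_\ell/n$ and $v_0\asymp1/n$, independent of $s$, such that the choice $F_\ell=e^{sV_\ell}$, $\gamma_\ell=v_\ell s^2/2$ gives*

$$\|D_\ell\|\le Cc_\ell\,\xi^2n^{-1/2},\qquad|\langle h_0,F_0\rangle-e^{v_0s^2/2}|\le Cn^{-1/2}e^{-\kappa\omega(t)}.$$

*Proof.* Take $\theta$ uniform and $\zeta,\zeta'$ independent standard Gaussian vectors. Write $\mathbf E_\theta$ for expectation given $\theta$. Put

$$y=a\theta+\sqrt{\hat r}\,\zeta,\qquad\Psi(y)=\ln R(y)+V_\ell\big(y/\sqrt{R(y)}\big),\qquad m=\mathbf E_\theta\Psi(y).$$

Then $PF_\ell=\mathbf E_\theta e^{s\Psi(y)}$.

*Mean.* Lemma 5 gives $\mathbf E_\theta\ln R(y)=\ln(1+cJ)+O(c/n)$. With Lemma 11 at $s=0$, this yields

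$$\|m-V_{\ell-1}\|_4\le Cc/n.\tag{17}$$

The variables $\sqrt n\,\Psi(y)$, $\sqrt n\,m$ and $\sqrt n\,V_{\ell-1}$ have bounded exponential moments of each fixed order. For $\ln R(y)$, use Lemma 5 and (S2). For the correctors, use (S2), noting that the direction of $y$ has a density of $L^2$ norm at most $2$ by Lemma 9. For $m$, use Jensen's inequality.

*Variance.* Let $y^\rho=a\theta+\sqrt{\hat r}\,(\rho\zeta+\sqrt{1-\rho^2}\,\zeta')$, and define

$$\Gamma=\hat r\int_0^1\nabla\Psi(y)\cdot\nabla\Psi(y^\rho)\,d\rho,\qquad v_\ell=\mathbf E\Gamma.$$

The Gaussian covariance identity states that $\mathbf E_\theta[(\Psi-m)f(\Psi)]=\mathbf E_\theta[\Gamma f'(\Psi)]$. In particular, $v_\ell=\mathbf E\,\mathbf{Var}_\theta\Psi$. The bounds on $w_\ell$ give

$$|\nabla\Psi|\le C(nR)^{-1/2},\qquad\|\nabla^2\Psi\|_{\rm op}\le C(nR)^{-1}.$$

So $v_\ell\le Cc/n$. Since $|\nabla\hat r|\le2c/\sqrt n$, the gradient of $\Gamma$ in $(\theta,\zeta,\zeta')$ has $L^4$ norm at most $Ccn^{-3/2}$. The $L^4$ Poincaré inequality on this product space gives

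$$\|\Gamma-v_\ell\|_4\le Cc\,n^{-3/2}.\tag{18}$$

For the lower bound, homogeneity gives $y\cdot\nabla\Psi(y)=2$. Gaussian integration by parts then gives $\mathbf E_\theta[\Psi(y)(\zeta\cdot y/\sqrt{\hat r}-n)]=2$. The second factor is centred, with variance $n(a^2/\hat r+2)\le6n/c$. By Cauchy–Schwarz, $v_\ell\ge2c/(3n)$.

*Comparison.* Differentiate $e^{(1-\tau^2)\gamma_\ell}\,\mathbf E_\theta e^{\tau s(\Psi-m)}$ in $\tau$ and use the covariance identity. This gives

$$\mathbf E_\theta e^{s\Psi}-e^{\gamma_\ell+sm}=s^2\int_0^1\tau\,e^{(1-\tau^2)\gamma_\ell}\,\mathbf E_\theta\big[(\Gamma-v_\ell)e^{s(\tau\Psi+(1-\tau)m)}\big]d\tau.$$

We have $\operatorname{Re}\gamma_\ell\le C$. So (17), (18) and Hölder's inequality give $\|D_\ell\|\le Cc(|s|/n+|s|^2n^{-3/2})$, as required.

*Input layer.* Set $v_0=2/n+\|V_0\|^2$. The same argument applied to $V_0(\zeta/\sqrt{R(\zeta)})$ gives

$$\int e^{sV_0}=e^{\|V_0\|^2s^2/2}+O(\xi^2n^{-1/2}).$$

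Lemma 13 gives $|\mathcal Z_0|\le Ce^{-\kappa\omega(t)}$, and $e^{s^2/n}$ obeys the same bound. This suffices for $|s|>n^{0.6}$. For $|s|\le n^{0.6}$, Stirling's formula gives $\ln\mathcal Z_0=s^2/n+O(\xi^3n^{-1/2})$. Powers of $\xi$ are absorbed by decreasing $\kappa$. ∎

Put $v=\sum_{\ell=0}^dv_\ell\asymp T/n$. By (S2), there is an absolute $\epsilon_0\le\epsilon$ such that $\|e^{sV_\ell}-1\|\le1/4$ for $|s|\le\epsilon_0\sqrt n$. On this disc the denominators in (16) are bounded away from zero, so

$$\Lambda(s)=vs^2/2+O(T/\sqrt n).\tag{19}$$

Cauchy's estimates give

$$|\Lambda^{(k)}(s)|\le k!\,C^k\,T\,n^{-(k+1)/2}\qquad(k\ge3,\ |s|\le\epsilon_0\sqrt n/2).\tag{20}$$

### A.6 Central Limit Theorem

*Proof of Theorem 1.* Let $\eta=(nT)^{-1/2}$, and let $\epsilon_1\le\epsilon_0/8$ be a small constant. Fix a real $u_0$ with $|u_0|\le\epsilon_1\sqrt n$, and tilt the law of $\bar G$ by $e^{u_0\bar G}$. The tilted mean and variance are $\mu_*=\Lambda'(u_0)$ and $\sigma_*^2=\Lambda''(u_0)\in[T/n,CT/n]$. We first show that the tilted law is within $C\eta$ of $\mathcal N(\mu_*,\sigma_*^2)$ in total variation.

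Let $q$ be the quadratic Taylor polynomial of $\Lambda$ at $u_0$. After standardization, the difference of the two moment generating functions is

$$\Delta(z)=e^{-\Lambda(u_0)-\mu_*(s-u_0)}\big(\mathcal Z_d(s)-e^{q(s)}\big),\qquad s=u_0+z/\sigma_*=u+it.$$

We claim that

$$|\Delta(z)|\le C\eta\,e^{-\kappa|z|}\qquad(|\operatorname{Re}z|\le\epsilon_1).\tag{21}$$

Throughout this strip, $|u|\le2\epsilon_1\sqrt n$.

Suppose first that $|t|\le\epsilon_0\sqrt n/4$. By (20), $|\Lambda(s)-q(s)|\le C\eta|z|^3\le|z|^2/4$. Since $\Delta(z)=e^{z^2/2}(e^{\Lambda(s)-q(s)}-1)$, the claim follows.

Suppose now that $|t|>\epsilon_0\sqrt n/4$. Iterating (15) gives

$$\mathcal Z_d-e^{vs^2/2}=e^{(v-v_0)s^2/2}\big(\langle h_0,F_0\rangle-e^{v_0s^2/2}\big)+\sum_{\ell=1}^de^{\sum_{k>\ell}v_ks^2/2}\langle h_{\ell-1},D_\ell\rangle.$$

Lemmas 9 and 13, with (19) applied to the first $\ell-1$ layers, give

$$\|h_{\ell-1}^s\|\le2\exp\big(CT(\epsilon_1^2+n^{-1/2})-\kappa T_{\ell-1}\omega(t)\big).$$

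The exponential prefactor supplies the decay for the layers after $\ell$, and $T_{\ell-1}+(T-T_\ell)\ge T/2$. Also $|q(s)-vs^2/2|\le CT\xi^2n^{-1/2}$, by (19) and Cauchy's estimates. Lemma 14 therefore gives

$$|\Delta(z)|\le CT\xi^2n^{-1/2}\exp\big(CT(\epsilon_1^2+n^{-1/2})-\kappa T\omega(t)\big),$$

with constants independent of $\epsilon_1$. In this range $\omega(t)\ge\kappa\xi$. For small $\epsilon_1$, the bound is thus at most $Cn^{-1/2}e^{-\kappa T\xi}$. Since $|z|\le C\sqrt T\,\xi$, this proves (21).

Fourier inversion on the lines $\operatorname{Re}z=\pm\epsilon_1$ shows that the standardized densities differ by at most $C\eta e^{-\epsilon_1|x|}$ at $x$. Integrating gives the asserted total variation bound. Taking $u_0=0$ and using Lemmas 10 and 12 proves (2).

For (4), we may assume $T\le n^3$. By Lemma 12, the distance between $\mathcal N(\mu,\sigma^2)$ and $\mathcal N(\mu_0,\sigma_0^2)$ is at most $C(\sqrt{T/n^3}+1/n)$. Since $2/n\le\eta+\sqrt{T/n^3}$, (4) follows from (2).

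For (3), choose $u_0\in[0,\epsilon_1\sqrt n]$ with $\mu_*=\mu+\sigma y$. This is possible when $y\le\kappa\sqrt T$. By (20), $\Lambda''=\sigma^2(1+O(\eta y))$ on $[0,u_0]$. Hence

$$y_*:=u_0\sigma_*=y(1+O(\eta y)),\qquad\Lambda(u_0)-u_0\mu_*=-y^2/2+O(\eta y^3).$$

Undoing the tilt gives

$$\mathbf P(\bar G>\mu_*)=e^{\Lambda(u_0)-u_0\mu_*}\big(e^{y_*^2/2}(1-\Phi(y_*))+O(\eta)\big).$$

On $[0,\infty)$, the function $e^{y^2/2}(1-\Phi(y))$ is comparable to $1/(1+y)$ and has bounded logarithmic derivative. Also $\eta(1+y)\le Cn^{-1/2}$. With Lemma 10, this proves (3) for the upper tail. Negative $u_0$ gives the lower tail. ∎

*Proof of Proposition 3.* Here $\bar G$ is a sum of $d+1$ independent terms with bounded moments. One is $\ln(\chi_n^2/n)$. Outside an exponentially unlikely event, each of the others is the logarithm of an average of $n$ copies of $2\varphi_+(\zeta)^2$.

Consider summands with mean one and central moments $m_2,m_3$. Taylor expansion shows that, up to $o(n^{-2})$, the logarithm of their average has mean $-m_2/(2n)+(m_3/3-3m_2^2/4)/n^2$ and third cumulant $(m_3-3m_2^2)/n^2$. The relevant pairs $(m_2,m_3)$ are $(2,8)$ and $(5,44)$. Thus, uniformly in $d$,

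$$\Lambda'''(0)\sim-\frac{31d+4}{n^2},\qquad\mu-\mu_0\sim-\frac{49d+4}{12n^2}.$$

Let $f$ be the characteristic function of $(\bar G-\mu)/\sigma$. By (20), for a small fixed $y>0$, both $|f(y)|$ and $|f(2y)|$ exceed $1/2$, and

$$\arg\frac{f(2y)}{f(y)^2}=-\frac{\Lambda'''(0)}{\sigma^3}y^3+O\Big(\frac{y^5}{\sqrt{nT}}\Big)\asymp\frac1{\sqrt{nT}}.$$

This argument vanishes for every Gaussian law. With Lemma 10, this gives the first lower bound.

The laws $\mathcal N(\mu,\sigma^2)$ and $\mathcal N(\mu_0,\sigma_0^2)$ are at distance at least $\kappa\min(1,\sqrt{T/n^3})$. By (2) and the first lower bound, their distance is also at most $C\,d_{\rm TV}(G,\mathcal N(\mu_0,\sigma_0^2))$. ∎

## B Proof of Theorem 2

In this appendix, constants may depend on the fixed $a,c\in(0,1)$.

### B.1 Below the Threshold

By Theorem 1, we may assume $d\ge n^{200}$. Define the **floored network** by replacing $1+j$ in (5) with $\max(1+j,2n^{-3})$. By Lemma 5, the increments of $\ln R(z^\ell)$ have bounded moments of each fixed order, uniformly in the current direction.

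The skew product realizes the directions as $\theta^\ell=\Theta(t_\ell)$, where $\Theta$ is Brownian motion on $\mathbb S$. Each clock increment has conditional mean at most $\int_0^{2c}\mathbf EX_r^{-1}dr\le C$. With conditional probability $1-O(e^{-\kappa n})$, we have $a^2/4\le X_r\le8$ for all $r\le2c$. The clock increment then lies in $[\kappa n^{-3},C]$.

*Step 1: the floor is not reached.* Let $F\subset\mathbb S$ be closed, and let $F^+$ be its Euclidean $1/n$-neighbourhood, of measure $|F^+|$. We have $\mathbf E|\Theta(t)-\Theta(0)|^2\le nt$. So, in the unit of time after hitting $F$, the expected time spent in $F^+$ is at least $n^{-3}/4$. For a uniform start, this gives

$$\mathbf P(\Theta\text{ hits }F\text{ by time }t)\le4n^3(1+t)|F^+|.\tag{22}$$

Take $F=\{1+j\le2n^{-3}\}$, so that $F^+\subset\{\max_i\theta_i\le2/n\}$. Independence of the Gaussian radius and direction gives

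$$|F^+|\le2\,\mathbf P\big(\max_i\zeta_i\le4/n\big)\le C2^{-n}.$$

Since $\mathbf Et_d\le Cd$ and $d=o(2^n/n^3)$, the floored and original networks agree with probability tending to one. We now work with the floored network.

*Step 2: mixing.* By (S1), $\Theta(\kappa n^2)$ is within $e^{-n}$ of uniform in total variation, from any start. Apply (22) to $F=\{|j|\ge\epsilon/2\}$, and use (S2) and the clock bounds. With probability $1-O(e^{-\kappa n})$, the floored network follows the clipped dynamics throughout layers $n^5$ to $n^{21}$.

One clipped step from any point has a density of $L^2$ norm at most $e^{Cn}$. Indeed, the density of $\mathcal N(a\theta,\hat r\,\mathrm{Id})$ relative to $\mathcal N(0,\hat r\,\mathrm{Id})$ has second moment $e^{a^2n/\hat r}$, and passing to directions cannot increase it. By Lemma 8 with $s=q=0$, clipped chains from any two starts are within $e^{-n}$ after $n^5$ steps.

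Thus the Dobrushin coefficient of $2n^5$ floored steps is at most $1/2$. In particular, after $m=n^7$ steps the floored chain is within $8^{-n}$ of its stationary law.

*Step 3: blocks.* Let $S$ be the sum of $L=n^{20}$ increments in the stationary floored chain. By Step 2, $S$ can be coupled to equal $\bar G_{m+L}-\bar G_m$ with probability $1-O(e^{-\kappa n})$. Both have polynomially bounded fourth moments.

For constant coefficients, (1) has the form $n\mu_0=d\mu_1+O(1)$ and $n\sigma_0^2=d\sigma_1^2+O(1)$, with $\sigma_1>0$. Lemma 12 therefore gives

$$\mathbf ES/L=\mu_1/n+O(n^{-2}),\qquad\mathbf{Var}\,S\sim\sigma_1^2L/n.$$

Set $\mu=d\,\mathbf ES/L=\mu_0+O(d/n^2)$.

Split the layers into alternating blocks of lengths $m$ and $L$, giving $k=\lfloor d/(m+L)\rfloor$ complete pairs. The vector of long-block sums is within $k8^{-n}=o(1)$ in total variation of a vector of independent copies of $S$. These satisfy Lyapunov's condition, because $L^3/\sqrt k\to0$.

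The short-block sums, apart from the first, can likewise be coupled to independent stationary copies. Their total variance is $O(km^2)=o(d/n)$. All remaining terms are $O(L)=o(\sigma_0)$ in $L^1$. Hence $G^\circ=(G-\mu)/\sigma_0$ converges in law to $\mathcal N(0,1)$.

*Step 4: total variation.* Let $\mathcal A$ be the event that at least half of $\theta^0,\dots,\theta^{d-1}$ satisfy $|j|\le1/2$. Step 2 and Markov's inequality give $\mathbf P(\mathcal A)\to1$. Given all directions, the increments are independent, with characteristic functions $k_{it}/k_0$. By Lemma 13,

$$\big|\mathbf E[e^{iyG^\circ};\mathcal A]\big|\le e^{-\kappa\min(y^2,|y|)}.$$

Dominated convergence and Fourier inversion show that the corresponding subprobability densities converge to the Gaussian density. Scheffé's lemma proves part 1. ∎

### B.2 Above the Threshold

We return to the original network, continued to infinite depth. Put $Q(y)=\frac2n|\varphi_+(y)|^2$ and $\gamma=c/a^2$. The function $\sqrt Q$ is subadditive and coordinatewise increasing, and $Q\le2R$. The vectors $y^\ell=a^{-\ell}z^\ell$ can be realized as

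$$y^\ell=y^0+B_{\tau_\ell},\qquad\tau_0=0,\qquad\tau_{\ell+1}=\tau_\ell+\gamma Q(y^\ell).\tag{23}$$

Fix $\eta\in(0,1)$, and call a state **active** if $Q\ge\eta R$. Constants may now also depend on $\eta$.

**Lemma 15.** *There is an integer $m$ such that the following holds for all large $n$. From any active nonzero state, with probability at least $2^{-n}e^{-\eta n}$, every state $m$ or more layers later is inactive.*

*Proof.* Normalize the starting state so that $R(y^0)=1$. By homogeneity, we may instead start from $\rho y^0$, for any $0<\rho\le\rho_0:=\eta/4$. Let $e$ have independent coordinates distributed as $|\mathcal N(0,1)|$. Let $b$ be an independent standard Brownian bridge in $\mathbb R^n$, and put

$$\mathcal Y_t^\rho=(1-t)\rho y^0-te+b_t\qquad(0\le t\le1,\ 0\le\rho\le\rho_0).$$

Relative to Brownian motion from $\rho y^0$, this path has density $2^n\exp(\rho\,y^0\cdot e+\rho^2n/2)$ on its support. When $R(e)\le4$, the density is at most $2^n\exp(3\eta n/4)$.

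We claim that, for suitable constants $C,h,\kappa_1>0$, the following hold with probability tending to one, uniformly in $y^0$:

- **(a)** $1/2\le R(e)\le4$, and $R(\mathcal Y_t^\rho-\mathcal Y_{t'}^{\rho'})^{1/2}\le C|t-t'|^{1/3}+|\rho-\rho'|$ for all arguments.
- **(b)** For all $\rho$ and all $t\in[1-h,1]$, we have $\gamma Q(\mathcal Y_t^\rho)\le1-t$, and $\mathcal Y_t^\rho$ is inactive.
- **(c)** $Q(\mathcal Y_t^{\rho_0})\ge\kappa_1$ for all $t\le1-h/2$.

Property (a) is the law of large numbers for the $e_i^2$ and for the squared Hölder norms of the coordinates of $b$.

For (b), if $0<u\le h\le1/2$, then

$$\frac{Q(\mathcal Y_{1-u}^\rho)}u\le4h+\frac4n\sum_i\Xi_i,\qquad\Xi_i=\sup_{0<u\le h}\frac{(b_{1-u,i}-e_i/2)_+^2}u.$$

The density of $e_i$ is bounded, so $\mathbf E(x-e_i/2)_+^2\le Cx^3$ for $x\ge0$. Hence the range $u\in[2^{-k-1}h,2^{-k}h]$ contributes at most $C(2^{-k}h)^{1/2}$ to $\mathbf E\Xi_i$. Summing gives $\mathbf E\Xi_i\le C\sqrt h$. For small $h$, the law of large numbers proves the inequality in (b). After decreasing $h$, (a) gives $R\ge1/4$ on $[1-h,1]$, while $Q\le h/\gamma<\eta/4$. So these states are inactive.

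For (c), we have $Q(\mathcal Y_0^{\rho_0})\ge\rho_0^2\eta$, so (a) gives the bound on some fixed interval $[0,t_0]$. At least half of the coordinates satisfy $|y_i^0|\le2$. Each of them contributes at least $\frac2n(b_{t,i}-e_i-1)_+^2$ to $Q$. The law of large numbers in $C[0,1]$ now gives a positive lower bound on $[t_0,1-h/2]$. This proves the claim.

Assume (a)–(c). Define $\tau_0(\rho)=0$ and

$$\tau_{k+1}(\rho)=\min\big(1,\ \tau_k(\rho)+\gamma Q(\mathcal Y^\rho_{\tau_k(\rho)})\big),\qquad m=\lceil1/(\gamma\kappa_1)\rceil.$$

Then $\tau_m(0)=0$, while (c) gives $\tau_m(\rho_0)\ge1-h/2$. By (a), the map $\rho\mapsto\tau_m(\rho)$ has a deterministic modulus of continuity independent of $n$. So a fixed finite grid in $(0,\rho_0]$ contains a point with $\tau_m(\rho)\in(1-h,1)$.

For this point the truncation at $1$ has no effect, and the clock is that of (23). By (b), it stays in $[1-h,1]$ from step $m$ onwards, and all these states are inactive.

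Some deterministic grid point has this property, together with $R(e)\le4$, with probability at least a constant $\kappa>0$. By the density bound, the corresponding event for Brownian motion has probability at least $\kappa2^{-n}e^{-3\eta n/4}\ge2^{-n}e^{-\eta n}$. ∎

*Proof of Theorem 2(2).* Let $\mathsf N$ be the total number of active layers. At most $m$ active layers $\ell$ can have no active layer at or after $\ell+m$. Lemma 15 and the Markov property therefore give $\mathbf E\mathsf N\le m2^ne^{\eta n}$. This is $o(d)$ whenever $2e^\eta<2+\delta$.

By (5), $R(z^\ell)/\prod_{k<\ell}(1+cj(\theta^k))$ is a nonnegative martingale of mean one. Each factor in the product is at most $2$, and it is at most $a^2+c\eta$ at an inactive layer. Hence

$$G\le d\ln(a^2+c\eta)+C\mathsf N+O_{\mathbf P}(1).$$

Conversely, $|y|^{-2}$ is superharmonic for $n\ge4$, so (23) gives $\mathbf E[1/R(y^d)]\le\mathbf E[1/R(y^0)]\le2$. Therefore $G\ge d\ln a^2-O_{\mathbf P}(1)$.

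Since $\eta$ can be arbitrarily small, $G/d\to\ln a^2$ in probability. The Gaussian laws in the statement concentrate on values of size $O(d/n)$, so their total variation distance from $G$ tends to one. ∎
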